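# Exactly Minimax Private Sampling on an Interval via a Cantor Base Measure

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns sampling under $\varepsilon$-local differential privacy with Wasserstein utility. Takakura, Liew and Hasegawa reduced the design of a minimax sampler to the choice of a base measure, and showed that on a sphere a uniform one is optimal. We ask which points an optimal sampler should output on the unit interval. For the distance $W_1$ and every $\varepsilon>0$, we determine the minimax cost and an optimal base measure in terms of a clipped autoregressive walk. For $\varepsilon\ge 2.22$ the optimal base measure is unique, and it consists of two atoms and a nonatomic measure on a Cantor set of dimension less than one. In this range no optimal sampler has a density or a countable output set. For $\varepsilon\le0.64$, five output points suffice. As $\varepsilon\to\infty$, the minimax cost is about $0.6003$ times that of the best uniform base measure.

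## 1 Introduction

Local differential privacy (LDP) protects a user without requiring trust in the party that collects the data (Kasiviswanathan et al., 2011). In *private sampling*, the user holds a distribution and releases one private sample that should resemble it (Husain et al., 2020; Park et al., 2024).

Takakura et al. (2026) measure this resemblance in Wasserstein distance. They prove that every LDP sampler is dominated by the Wasserstein Projection Mechanism (WPM) of some *base measure*. All output laws of the sampler have the same null sets as this measure, so the base measure decides which points can be released.

They find an optimal base measure by convex programming on finite spaces, and by symmetry on spheres. Their real-data experiments use uniform base measures, and their framework allows the outputs to be restricted to representative points. Two questions remain, even for the interval $[0,1]$:

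- *Shape.* What is the optimal base measure, and how much is lost by using a uniform one?
- *Support.* Does an optimal sampler need the whole space, or can it use finitely many representative points?

We answer both for the distance $W_1$. Once $\varepsilon\ge2.22$, the answer to the second question is neither: apart from the two endpoints, every optimal sampler draws its output from one particular Cantor set.

We contribute the following.

- For every $\varepsilon>0$, we give the exact minimax cost and a sampler that attains it (Theorem 2). This also gives the minimax LDP mechanism for a single bounded number under absolute error.
- We show that the output set of this sampler always has Hausdorff dimension less than one. For $\varepsilon\ge2.22$ we prove uniqueness and the Cantor structure (Theorem 3).
- We obtain a closed form for $\varepsilon\le0.64$ and the sharp constant as $\varepsilon\to\infty$ (Theorem 4). We also give a finite approximation with an explicit error bound (Proposition 5).

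### 1.1 Related Work

**Private sampling.** Exact minimax samplers are known for $f$-divergences (Park et al., 2024; Ghoukasian et al., 2025), which ignore the metric. The closest work is Takakura et al. (2026). We use two of their lemmas, stated in Section 2, and their threshold argument for projecting a Dirac measure. Their solution for the sphere averages over a transitive group of isometries, which the interval lacks.

**Bounded numbers under LDP.** The piecewise mechanism (Wang et al., 2019) and the square wave mechanism (Li et al., 2020) raise a constant density on a window that moves with the input. Zheng et al. (2025) optimize the worst-case error over piecewise constant densities whose levels all lie within a factor $e^\varepsilon$ of each other. This amounts to a uniform base measure, and their mechanism has worst-case absolute error $1/(1+e^{\varepsilon/2})$.

For unbiased mechanisms under squared error, which is a different problem, Baek et al. (2026) give numerical certificates. Park et al. (2027) solve that problem exactly for $\varepsilon\le0.712$. For a known prior on finitely many labels, Ghazi et al. (2023) show that randomized response on bins is optimal. We know of no earlier exact minimax solution for absolute error, or of an LDP design problem in which a singular continuous output was shown to be necessary.

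**Bernoulli convolutions.** Without clipping, the stationary law of our walk is a Bernoulli convolution (Peres et al., 2000). Vysotsky and Wachtel (2023) study the same walk killed at a barrier. Our uniqueness proof uses a theorem of Akiyama and Komornik (2013) on sums of powers. We apply it following the idea behind the universal expansions of Erdős and Komornik (1998).

### 1.2 Notation

Throughout, $\varepsilon>0$ and
$$\gamma=e^{\varepsilon},\qquad \eta=1/\gamma,\qquad \rho=1-\eta .$$
We write $\operatorname{clip}_\ell(s)=\max\{-\ell,\min\{s,\ell\}\}$ and $s_+=\max\{s,0\}$. The image of a measure $w$ under a map $q$ is $q_\#w$. The symbols $\xi,\xi_n$ denote independent uniform signs. For a random variable $S$ independent of $\xi$, and a function $f$, put
$$S'=\rho S+\xi,\qquad Pf(s)=\tfrac12f(\rho s+1)+\tfrac12f(\rho s-1).$$

## 2 Preliminaries

### 2.1 Private Sampling and Base Measures

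A sampler $\mathcal M$ maps probability measures on $[0,1]$ to probability measures on $[0,1]$. It is $\varepsilon$-LDP if $\mathcal M[\mu]\le e^\varepsilon\mathcal M[\mu']$ for all $\mu,\mu'$. Its cost is
$$U[\mathcal M]=\sup_\mu W_1(\mathcal M[\mu],\mu),$$
and $U^*$ is the infimum of this cost over $\varepsilon$-LDP samplers.

The number $U^*$ is also the minimax value of $\sup_x\mathbb E|Y-x|$ over $\varepsilon$-LDP randomizers $x\mapsto Y$ of $[0,1]$. Indeed, a sampler can be restricted to Dirac inputs, and a randomizer can be applied to a sample from $\mu$.

**Definition 1 (LDP polytope).** For a finite measure $m$ on $[0,1]$, let $Q_m$ be the set of probability measures $\nu$ with $e^{-\varepsilon/2}m\le\nu\le e^{\varepsilon/2}m$. We call $m$ a *base measure* if $Q_m\neq\emptyset$.

The WPM of $m$ sends $\mu$ to a $W_1$-nearest point of $Q_m$. We denote its cost by $U(m)$. Takakura et al. (2026, Appendix B) prove the following.

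- **(F1)** A sampler is $\varepsilon$-LDP if and only if its range lies in some $Q_m$.
- **(F2)** $U(m)=\sup_{x\in[0,1]}\phi_m(x)$, where $\phi_m(x)=\min_{\nu\in Q_m}\int|y-x|\,d\nu(y)$.

Hence $U^*=\inf_mU(m)$. We call $m$ *optimal* if $U(m)=U^*$.

### 2.2 Uniform Base Measures

Suppose $m$ is a multiple of Lebesgue measure. The projection of $\delta_x$ then raises the density by a factor $\gamma$ on the interval of length $w$ nearest to $x$, where $w$ is fixed by the mass of $m$. The worst input is an endpoint, so the best cost among uniform base measures is
$$\min_{0\le w\le1}\frac{1+(\gamma-1)w^2}{2(1+(\gamma-1)w)}=\frac1{1+e^{\varepsilon/2}}.\tag{1}$$

## 3 Proposed Method: The Clipped Walk Base Measure

We first describe base measures by a number and a probability law. We then show that the best law is the stationary law of a clipped walk.

### 3.1 Reformulation of the Cost

**Definition 2.** Let $\ell\ge0$, and let $\sigma$ be the law of a random variable $S$ with $|\rho S|\le1+\ell$. Define
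$$q(t)=\mathbb P(\rho S<t),\qquad m_{\ell,\sigma}=\frac{e^{\varepsilon/2}}{2(\gamma+\ell)}\;q_\#\bigl(\mathrm{Leb}|_{[-1-\ell,\,1+\ell]}\bigr).$$

The cost of this base measure is governed by
$$\Delta_\sigma(r)=\mathbb E|S'-r|-\mathbb E|S-r|,\qquad \Omega_\ell(\sigma)=\mathbb E(|S'|-\ell)_+,$$
through the increasing affine function
$$H_\ell(z)=\frac{1+\ell+(\gamma-1)z}{2(\gamma+\ell)}.$$

**Proposition 1 (Reformulation).**

1. Every base measure of mass less than $e^{\varepsilon/2}$ equals some $m_{\ell,\sigma}$.
2. We always have $U(m_{\ell,\sigma})\ge H_\ell(\Omega_\ell(\sigma))$.
3. If $\ell\le\gamma$, then $U(m_{\ell,\sigma})\ge H_\ell\bigl(\max_{|r|\le\ell}\Delta_\sigma(r)\bigr)$. Equality holds when $\sigma$ is supported in $[-\ell,\ell]$.

The proof is in Appendix B. It identifies $H_\ell(\Delta_\sigma(r))$ with the mean absolute deviation of an output law about its median.

### 3.2 Minimax Optimality

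For $|r|\le\ell$ we have $|s-r|=|\operatorname{clip}_\ell(s)-r|+(|s|-\ell)_+$. Therefore
$$\Delta_\sigma(r)=\Omega_\ell(\sigma)+\mathbb E|\operatorname{clip}_\ell(S')-r|-\mathbb E|S-r|.\tag{2}$$
So the bounds in Proposition 1 coincide, for all $r$, when $\operatorname{clip}_\ell(S')$ has the same law as $S$.

**Definition 3 (Clipped walk).** For $\ell\ge0$, let $\sigma_\ell$ be the stationary law of
$$S_{n+1}=\operatorname{clip}_\ell(\rho S_n+\xi_{n+1}).$$
Put $m_\ell=m_{\ell,\sigma_\ell}$, $\ \omega(\ell)=\Omega_\ell(\sigma_\ell)$ and $V(\ell)=H_\ell(\omega(\ell))$.

Both steps of the walk are contractions, so $\sigma_\ell$ exists and is unique (Diaconis and Freedman, 1999). The number $\omega(\ell)$ is the mean amount clipped per step.

**Algorithm 1: Clipped walk sampler with parameter $\ell\in[0,\gamma]$**

1. Draw $X\sim\mu$.
2. Let $r$ be the smallest point of $[-\ell,\ell]$ with $\sigma_\ell([-\ell,r])\ge X$.
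3. Draw $T$ from the square wave density on $[-1-\ell,1+\ell]$,
$$w_r(t)=\frac{1+(\gamma-1)\mathbf 1\{|t-r|\le1\}}{2(\gamma+\ell)}.$$
4. Release $Y=\sigma_\ell\bigl((-\infty,T/\rho)\bigr)$.

**Theorem 2 (Exact minimax cost).** For every $\varepsilon>0$,
$$U^*=\min_{0\le\ell\le\gamma}V(\ell)=\min_{0\le\ell\le e^\varepsilon}\frac{1+\ell+(e^\varepsilon-1)\,\omega(\ell)}{2(e^\varepsilon+\ell)}.$$
The function $\omega$ is convex, so $V$ is quasiconvex. If $\ell$ is a minimizer, then $m_\ell$ is optimal and Algorithm 1 is an $\varepsilon$-LDP sampler of cost $U^*$. Given $X=x$, its output has median $x$ and satisfies $\mathbb E|Y-x|=U^*$, for every $x\in[0,1]$.

The proof is in Appendix C. The lower bound averages the inequalities of Proposition 1. The weights come from the second derivative of the walk's relative value function, a standard object in average-cost control (Puterman, 1994).

### 3.3 Structure of the Optimal Base Measure

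Let $\varepsilon_1=-\log(1-2^{-1/6})\approx2.2155$.

**Theorem 3 (Cantor structure).**

1. For every $\varepsilon>0$ and every minimizer $\ell$ of $V$, the support of $m_\ell$ has Hausdorff dimension less than one.
2. If $\varepsilon\ge\varepsilon_1$, there is exactly one optimal base measure. It has the form
$$m^*=\tfrac12e^{-\varepsilon/2}(\delta_0+\delta_1)+m_{\mathrm c},$$
where $m_{\mathrm c}$ is nonzero and nonatomic, and its support is a Cantor set of Hausdorff dimension less than one. Every output law of every $\varepsilon$-LDP sampler of cost $U^*$ has the same null sets as $m^*$.

The proof is in Appendix D. A long run of equal signs erases the past of the clipped walk, so $\sigma_\ell$ is purely atomic. Each atom opens a gap in the support of $m_\ell$, and the lengths of the gaps sum to one. For uniqueness, we show that the value function has a dense set of kinks. This forces the inequalities in Proposition 1 to be tight for every $r$.

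### 3.4 Explicit Values

**Theorem 4 (Small and large budgets).**

1. Suppose $(4+\rho^2)(2-\rho-\rho^3)\ge6$, which holds for $\varepsilon\le0.64$. Then
$$U^*=\frac12-\frac\rho4-\frac{\rho^3}{4(2+\rho)},$$
and some optimal base measure is supported on the five points $0,\ \frac{1+\rho}{4+2\rho},\ \frac12,\ \frac{3+\rho}{4+2\rho},\ 1$.
2. As $\varepsilon\to\infty$,
$$e^{\varepsilon/2}\,U^*\ \longrightarrow\ c_*=\min_{z>0}\left(\frac z2+\frac{e^{-z^2}}{4\int_0^ze^{-t^2}dt}\right)\approx0.6003 .$$

The proof is in Appendix E. Part 1 shows that Theorem 3(2) cannot hold for all $\varepsilon$.

**Extension to subsets of the line.** Let $\mathcal X\subseteq[0,1]$ be closed and contain $0$ and $1$. Suppose every point of $[0,1]$ is within $\delta$ of $\mathcal X$. Then the minimax cost with inputs and outputs in $\mathcal X$ lies in $[U^*-\delta,\,U^*]$.

For the upper bound, round the output of Algorithm 1 without bias to its two neighbors in $\mathcal X$. This preserves $\mathbb E|Y-x|$ for $x\in\mathcal X$. For the lower bound, turn a sampler on $\mathcal X$ into one on $[0,1]$ by moving each input point to a nearest point of $\mathcal X$.

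## 4 Practical Implementation

A program can only output finitely many values. We therefore run the walk on a grid.

**Algorithm 2: Finite approximation of $m_\ell$**

1. Take $k+1$ equally spaced points from $-\ell$ to $\ell$, and any law $\sigma^{(0)}$ on them.
2. For $j=0,\dots,n-1$, take $S\sim\sigma^{(j)}$. Let $\sigma^{(j+1)}$ be the law of $\operatorname{clip}_\ell(S')$ after unbiased rounding to the two neighboring grid points.
3. Return $m_{\ell,\sigma^{(n)}}$, which has at most $k+2$ atoms.

Each iteration takes $O(k)$ arithmetic operations. Privacy is exact for all $k$ and $n$ by (F1).

**Proposition 5 (Approximation error).** Let $0<\ell\le\gamma$ and $\delta=\ell(1/k+2\rho^n)$. Then
$$|\Omega_\ell(\sigma^{(n)})-\omega(\ell)|\le\delta,\qquad U(m_{\ell,\sigma^{(n)}})\le V(\ell)+\delta .$$

The proof is in Appendix F. The first bound evaluates $V$ to any accuracy. Since $V$ is Lipschitz (Lemma A.3), a one-dimensional search over $\ell$ completes the design.

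## 5 Numerical Comparison

The table evaluates (1) and Theorem 4. Ignoring the input altogether costs $1/2$.

| $\varepsilon$ | Best uniform base measure | Minimax cost $U^*$ |
|---|---|---|
| $\to0$ | $\frac12-\frac\varepsilon8+O(\varepsilon^2)$ | $\frac12-\frac\varepsilon4+O(\varepsilon^2)$ |
| $0.25$ | $0.469$ | $0.443$ |
| $0.5$ | $0.438$ | $0.395$ |
| $0.64$ | $0.421$ | $0.371$ |
| $\to\infty$ | $(1+o(1))\,e^{-\varepsilon/2}$ | $(c_*+o(1))\,e^{-\varepsilon/2}$ |

For small budgets, the optimal base measure doubles the gain over ignoring the input. For large budgets, it removes about 40% of the error.

## 6 Conclusion

We solved the minimax private sampling problem on an interval in $W_1$ for every privacy budget. Although the input space is connected and the loss is convex, for $\varepsilon\ge2.22$ the optimal output set is forced to be a Cantor set together with the endpoints.

**Limitations and Future Work.** For $\varepsilon$ between the ranges of Theorem 4(1) and Theorem 3(2), we have the cost and an optimal base measure. We do not determine when it is unique there, or when finitely many outputs suffice. The threshold $\varepsilon_1$ comes from our proof and need not be sharp. The reformulation is specific to $W_1$ on the line, so other exponents and higher dimensions remain open.

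## A Auxiliary Results

We will use the identity
$$V(\ell)=\frac12-\frac{\gamma-1}2\,\Phi(\ell),\qquad \Phi(\ell)=\frac{1-\omega(\ell)}{\gamma+\ell}.$$
Since $\rho\gamma+1=\gamma$, the walk is never clipped when $\ell\ge\gamma$. Thus $\omega(\ell)=0$ for $\ell\ge\gamma$, and $V(\gamma)=\frac12-\frac\rho4$.

**Lemma A.1 (Value function).** For each $\ell\ge0$ there is an even convex function $F$ on $\mathbb R$, which is $\rho$-Lipschitz on $[-\ell,\ell]$, such that
$$F(s)=F(\operatorname{clip}_\ell s)+(|s|-\ell)_+\ \text{ on }\mathbb R,\qquad PF=F+\omega(\ell)\ \text{ on }[-\ell,\ell].\tag{3}$$
Let $\lambda$ be the measure $\frac12F''$ restricted to $(-\ell,\ell)$, and let $\kappa\le\rho$ be its mass. Put
$$g(s)=F(s)-(1-\kappa)(|s|-\ell)_+,\qquad R=PF-g-\omega(\ell).$$
Then $R\ge0$, and every bounded $S$ with law $\sigma$ satisfies
$$\int\Delta_\sigma\,d\lambda+(1-\kappa)\,\Omega_\ell(\sigma)=\omega(\ell)+\mathbb E R(S).\tag{4}$$

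*Proof.* Consider even convex $1$-Lipschitz functions modulo constants. They form a complete metric space under the Lipschitz seminorm. Define
$$\mathcal Tf(s)=Pf(\operatorname{clip}_\ell s)+(|s|-\ell)_+ .$$
Since $Pf$ is even, convex and $\rho$-Lipschitz, $\mathcal T$ maps this space to itself. It is a $\rho$-contraction, so $\mathcal TF=F+c_0$ for some $F$ and some constant $c_0$. This gives (3) with $c_0$ in place of $\omega(\ell)$. For $S\sim\sigma_\ell$, stationarity gives $c_0=\mathbb EF(S')-\mathbb EF(S)=\omega(\ell)$.

The function $g$ equals $F$ on $[-\ell,\ell]$ and continues it along its one-sided tangents, of slopes $\pm\kappa$. (If $\ell=0$, then $g$ is constant.) The even convex function $PF-\omega(\ell)$ agrees with $g$ on $[-\ell,\ell]$, so it lies above $g$ everywhere. Thus $R\ge0$.

Comparing second derivatives and slopes at infinity gives $g(s)=\text{const}+\int|s-r|\,d\lambda(r)$. So the left side of (4) equals
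$$\mathbb Eg(S')-\mathbb Eg(S)+(1-\kappa)\Omega_\ell(\sigma)=\mathbb EF(S')-\mathbb Eg(S)=\omega(\ell)+\mathbb ER(S).\qquad\square$$

**Lemma A.2 (Full support).** If $1/\rho\le\ell\le\gamma$, then $\sigma_\ell$ has support $[-\ell,\ell]$.

*Proof.* We have $1-\rho\ell\le0$ and $1+\rho\ell\ge\ell$. Hence the images of $[-\ell,\ell]$ under the two steps of the walk cover $[-\ell,\ell]$. So do its images under the $2^n$ compositions of $n$ steps. Each of these images has diameter at most $2\ell\rho^n$ and $\sigma_\ell$-mass at least $2^{-n}$. $\square$

**Lemma A.3 (Convexity).** The function $\omega$ is $2$-Lipschitz and convex on $[0,\infty)$. It is not affine on any $[\ell_1,\ell_2]$ with $1/\rho\le\ell_1<\ell_2\le\gamma$.

*Proof.* Drive the walks with parameters $\ell_1<\ell_2$ by the same signs. Start both at $0$ at time $-N$ and let $N\to\infty$. By contraction, we obtain jointly stationary walks $S^1_n,S^2_n$. The inequality
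$$|\operatorname{clip}_{\ell_1}u-\operatorname{clip}_{\ell_2}v|\le\max\{|u-v|,\ \ell_2-\ell_1\}$$
gives $|S_n^1-S_n^2|\le\ell_2-\ell_1$. Hence $\omega$ is $2$-Lipschitz.

Let $D^i=\rho S_0^i+\xi_1-S_1^i$, so that $\mathbb E|D^i|=\omega(\ell_i)$. Denote averages over $i=1,2$ by a bar, and let $F$ be the value function for $\bar\ell$. The variables $\bar S_0$ and $\bar S_1$ have the same law on $[-\bar\ell,\bar\ell]$, and $\rho\bar S_0+\xi_1=\bar S_1+\bar D$. By (3),
$$\omega(\bar\ell)=\mathbb E\bigl[F(\bar S_1+\bar D)-F(\bar S_1)\bigr]\le\mathbb E|\bar D|\le\tfrac12\bigl(\omega(\ell_1)+\omega(\ell_2)\bigr).\tag{5}$$
Together with continuity, this proves convexity.

Now assume $1/\rho\le\ell_1<\gamma$. By Lemma A.2 and $\rho\ell_1+1>\ell_1$, the event
$$\ell_1<\rho S^1_0+\xi_1<\ell_1+\eta(\ell_2-\ell_1)$$
has positive probability. On it $|\rho S_0^2+\xi_1|<\ell_2$, so $\bar D>0$ and $\bar S_1<\bar\ell$. Since $F$ is $\rho$-Lipschitz on $[-\bar\ell,\bar\ell]$, the first inequality in (5) is strict. $\square$

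**Lemma A.4 (Short intervals).** Let $\ell_0=(1+\rho)/(1+\rho^2)$, so that $1<\ell_0<\min\{1/\rho,\gamma\}$. Then
$$(2+\rho)(1-\omega(\ell))\ \begin{cases}=1+\ell,&1\le\ell\le\ell_0,\\[2pt] \le1+\ell_0+\dfrac{3(\ell-\ell_0)}{4+\rho^2},&\ell_0\le\ell\le1/\rho.\end{cases}$$
In particular, $V(\ell_0)=\frac12-\frac\rho4-\frac{\rho^3}{4(2+\rho)}<V(\gamma)$.

*Proof.* Let $1\le\ell\le1/\rho$, $S\sim\sigma_\ell$ and $u=|S|$. Given $S$, the variable $|S'|$ equals $1\pm\rho u$ with equal probabilities. So $\mathbb E|S'|=1$ and $\mathbb Eu=1-\omega(\ell)$.

By stationarity, the law of $u$ is the equal mixture of the laws of $v=\min\{\ell,1+\rho u\}$ and $1-\rho u$. Put $N=\mathbb E(\ell-1-\rho u)_+$, so that $\mathbb Ev=\ell-N$. Taking means gives
$$(2+\rho)\,\mathbb Eu=1+\ell-N.$$

The mixture also shows that $u\ge1-\rho\ell$. Hence $\ell-1-\rho u\le(1+\rho^2)(\ell-\ell_0)$, and $N=0$ for $\ell\le\ell_0$.

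Applying the mixture twice, the law of $u$ is at least one quarter of the law of $1-\rho v$. Therefore
$$4N\ge\mathbb E(\ell-1-\rho+\rho^2v)=(1+\rho^2)(\ell-\ell_0)-\rho^2N,$$
which gives the second case. The value of $V(\ell_0)$ follows from
$$\frac{1+\ell_0}{\gamma+\ell_0}=\frac{(1-\rho)(2+\rho+\rho^2)}2=\frac{2-\rho-\rho^3}2.\qquad\square\tag{6}$$

**Theorem A.5 (Akiyama and Komornik, 2013, Theorem 1.4(i)).** Let $1<\theta\le2^{1/3}$. List in increasing order the numbers that are finite sums $\sum_{k\ge0} d_k\theta^k$ with $d_k\in\{0,1\}$. Then the differences between consecutive numbers tend to zero.

Their hypothesis that $\theta$ is not a Pisot number holds automatically in this range.

## B Proof of Proposition 1

Put $a=e^{-\varepsilon/2}m$, so that $Q_m$ consists of the probability measures between $a$ and $\gamma a$. Put $h=(\gamma-1)/(\gamma+\ell)$, so that $2H_\ell(z)=1-h+hz$.

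**Step 1: Parametrization.** In part 1, the mass of $a$ lies in $[\eta,1)$. It therefore equals $(1+\ell)/(\gamma+\ell)$ for a unique $\ell\ge0$. For $-1-\ell<t\le1+\ell$, define
$$q(t)=\min\Bigl\{y\in[0,1]:\ a([0,y])\ge\frac{t+1+\ell}{2(\gamma+\ell)}\Bigr\}.$$
Set $q=0$ to the left of this range and $q=1$ to the right. Then $q$ is nondecreasing and left-continuous, so $q(t)=\mathbb P(\rho S<t)$ for some $S$ with $|\rho S|\le1+\ell$. Since $q$ is a rescaled quantile function of $a$, we have $m=m_{\ell,\sigma}$, where $\sigma$ is the law of $S$. This proves part 1.

**Step 2: Square waves are projections.** Let $m=m_{\ell,\sigma}$. For $|r|\le\ell$, let $w_r$ be the density in Algorithm 1 and put $\nu_r=q_\#w_r\in Q_m$.

Every $\nu\in Q_m$ equals $q_\#w$ for a probability density $w$ on $[-1-\ell,1+\ell]$ with $1\le2(\gamma+\ell)w\le\gamma$. Indeed, take $2(\gamma+\ell)w=\frac{d\nu}{da}\circ q$.

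Suppose that for some $\tau$ we have $|q-x|\le\tau$ on $[r-1,r+1]$ and $|q-x|\ge\tau$ on the rest of $[-1-\ell,1+\ell]$. Then $(|q-x|-\tau)(w-w_r)\ge0$ for every such $w$. Integrating shows that $\nu_r$ attains $\phi_m(x)$. Since $q$ is monotone, this applies in three cases:

- $x=0$ and $r=-\ell$;
- $x=1$ and $r=\ell$;
- any $|r|\le\ell$, with $x=x_r:=\frac12\bigl(q(r-1)+q(r+1)\bigr)$.

Let $C_r$ be the distribution function of $w_r$. For $|\rho s|\le1+\ell$, integration gives
$$2C_r(\rho s)-1=h\bigl[\eta s+\operatorname{clip}_1(\rho s-r)\bigr].\tag{7}$$

**Step 3: The endpoints.** If $T\sim w_r$ is independent of $S$, then $\mathbb Eq(T)=\mathbb P(\rho S<T)=1-\mathbb EC_r(\rho S)$. By Step 2 and (7),
$$\begin{aligned}\phi_m(0)+\phi_m(1)&=1+\tfrac h2\,\mathbb E\bigl[\operatorname{clip}_1(\rho S-\ell)+\operatorname{clip}_1(-\rho S-\ell)\bigr]\\&=1-h+\tfrac h2\,\mathbb E\bigl[(\rho S+1-\ell)_++(-\rho S+1-\ell)_+\bigr]\\&=1-h+h\,\Omega_\ell(\sigma).\end{aligned}$$
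The last two equalities use $|\rho S|\le1+\ell$. By (F2), this proves part 2.

**Step 4: Medians.** Let $|r|\le\ell\le\gamma$. Then $|\eta r|\le1$, so (7) gives $C_r(\rho r)=\frac12$. Hence every point of
$$J_r=[q(\rho r),\,q(\rho r+)]=[\mathbb P(S<r),\,\mathbb P(S\le r)]$$
is a median of $\nu_r$.

The quantity $\mathbb E|q(T)-q(\rho r)|$ is the probability that $\rho r\le\rho S<T$ or $T\le\rho S<\rho r$. Conditioning on $S$ gives
$$\min_x\int|y-x|\,d\nu_r(y)=\tfrac12-\tfrac12\,\mathbb E\bigl|2C_r(\rho S)-1\bigr|.$$

If $|\rho s-r|\le1$, the bracket in (7) equals $s-r$. If $\rho s-r>1$, then $s>r\ge-\gamma$, so the bracket $\eta s+1$ is positive. It equals $(s-r)-(\rho s-r-1)$. The remaining case is symmetric. Since $\mathbb E|u+\xi|=\max\{1,|u|\}$, in all cases
$$|2C_r(\rho s)-1|=h\bigl[1+|s-r|-\mathbb E|\rho s+\xi-r|\bigr].$$
Therefore
$$\min_x\int|y-x|\,d\nu_r(y)=H_\ell(\Delta_\sigma(r)),\tag{8}$$
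and every $x\in J_r$ attains the minimum.

By Step 2, $\phi_m(x_r)$ is at least the value in (8). This is the lower bound in part 3. If $|S|\le\ell$, the intervals $J_r$ with $|r|\le\ell$ cover $[0,1]$. Using $\nu_r$ for $x\in J_r$ then gives the matching upper bound. $\square$

## C Proof of Theorem 2

By Lemma A.3, $V$ is continuous and $\omega$ is convex. So the superlevel sets of $\Phi$ are intervals, and $V$ is quasiconvex.

**Step 1: Upper bound.** Let $\ell\le\gamma$. By (2) and stationarity, $\Delta_{\sigma_\ell}=\omega(\ell)$ on $[-\ell,\ell]$. Proposition 1(3) gives $U(m_\ell)=V(\ell)$.

Given $X=x$, Algorithm 1 samples from $\nu_r$ with $x\in J_r$. By (8), its output has median $x$ and mean absolute error $V(\ell)$. Since $(X,Y)$ couples the input and output laws, its cost is $V(\ell)$. Its output laws lie in $Q_{m_\ell}$, so it is $\varepsilon$-LDP.

**Step 2: Lower bound.** Let $m$ be a base measure. By Proposition 1(1), there are three cases.

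- If $m$ has mass $e^{\varepsilon/2}$, then $Q_m$ contains a single measure. So $\phi_m(0)+\phi_m(1)=1$ and $U(m)\ge\frac12>V(\gamma)$.
- If $m=m_{\ell,\sigma}$ with $\ell>\gamma$, then Proposition 1(2) gives $U(m)\ge H_\ell(0)>H_\gamma(0)=V(\gamma)$.
- Let $m=m_{\ell,\sigma}$ with $\ell\le\gamma$. The left side of (4) is an average of $\Omega_\ell(\sigma)$ and of values $\Delta_\sigma(r)$ with $|r|\le\ell$. So one of these numbers is at least $\omega(\ell)$, and Proposition 1 gives $U(m)\ge V(\ell)$. $\square$

## D Proof of Theorem 3

By Lemma A.4, every minimizer $\ell$ of $V$ satisfies $\ell<\gamma$.

**Step 1: Dimension of the support.** A step with sign $+1$ either increases the walk by at least $1-\eta\ell>0$ or takes it to $\ell$. So for some $k$, any $k$ consecutive signs $+1$ take every starting point to $\ell$.

Split $kn$ steps of the stationary walk into $n$ blocks of length $k$. If some block consists only of signs $+1$, the final position is a function of the $kn$ signs. Hence at most $2^{kn}$ atoms of $\sigma_\ell$ carry mass at least $1-(1-2^{-k})^n$.

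For each atom $s$, the open interval $(\mathbb P(S<s),\mathbb P(S\le s))$ contains no value of $q$. These intervals are disjoint. So the support of $m_\ell$ is covered by at most $2^{kn}+1$ intervals $I_j$ of total length at most $(1-2^{-k})^n$. For $0<\alpha<1$, Hölder's inequality gives
$$\sum_j|I_j|^\alpha\le(2^{kn}+1)^{1-\alpha}(1-2^{-k})^{n\alpha}.$$
For $\alpha$ close enough to $1$, this tends to zero as $n\to\infty$. This proves part 1.

From now on $\varepsilon\ge\varepsilon_1$. Then $\eta<1/9$ and $\theta:=\rho^{-2}\le2^{1/3}$.

**Step 2: The minimizer is unique and exceeds $3/2$.** We show that $\Phi(2)>\Phi(3/2)$.

First let $S\sim\sigma_2$ and $D=(|S'|-2)_+$. Since $S'^2=\operatorname{clip}_2(S')^2+4D+D^2$, stationarity gives
$$1=(1-\rho^2)\,\mathbb ES^2+\mathbb E[4D+D^2].$$
Given $S$, the variable $D$ equals $d=(\rho|S|-1)_+$ or $0$ with equal probabilities. If $d>0$, then $\rho^{-2}-1\ge2\eta$ and $1\ge9\eta$ give
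$$(1-\rho^2)S^2+\tfrac12d^2\ \ge\ \tfrac\eta2\bigl(4(1+d)^2+9d^2\bigr)\ \ge\ 11\eta d.$$
The last inequality holds because $13d^2-14d+4>0$. The outer inequality is trivial when $d=0$. Since $\mathbb Ed=2\omega(2)$, we get
$$\omega(2)\le\frac1{4+22\eta}.$$

Next let $S\sim\sigma_{3/2}$. By stationarity, every $1$-Lipschitz $f$ satisfies $\mathbb E(Pf-f)(S)\le\omega(3/2)$. Take $b=1/(2\rho)$ and
$$f(s)=\tfrac\rho2\,(|s|-b)_++(1-\tfrac\rho2)\,(|s|-\tfrac32)_+ .$$
On $[0,b]$ we have $Pf-f=Pf\ge Pf(0)=(2\rho-1)/4$. On $[b,\frac32]$ we have
$$Pf(s)-f(s)\ge\tfrac12f(\rho s+1)-f(s)=\frac{3\rho-1}8\ge\frac{2\rho-1}4 .$$
By symmetry, $\omega(3/2)\ge\frac14-\frac\eta2$.

These two bounds give
$$\gamma\,\Phi(2)\ge\frac{3+22\eta}{(4+22\eta)(1+2\eta)}>\frac{3+2\eta}{2(2+3\eta)}\ge\gamma\,\Phi(3/2).$$
After cross-multiplication, the middle inequality reads $\eta(8-60\eta-88\eta^2)>0$, which holds for $0<\eta\le1/9$.

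The superlevel sets of $\Phi$ are intervals, so every maximizer of $\Phi$ exceeds $3/2>1/\rho$. Between two maximizers $\Phi$ would be constant and $\omega$ affine, contrary to Lemma A.3. So $V$ has a unique minimizer $\ell\in(3/2,\gamma)$, which we now fix.

**Step 3: A kink near the center.** Let $F$ be the value function for $\ell$. A *kink* is a point where $F$ is not differentiable. By Lemma A.1, $\pm\ell$ are kinks. Kinks of convex functions cannot cancel in a sum, so (3) gives the rule
$$r\text{ is a kink and } s=(r\pm1)/\rho\in(-\ell,\ell)\quad\Longrightarrow\quad s\text{ is a kink}.\tag{9}$$

Put $c=1/(1+\rho)$, so that $(c-1)/\rho=-c$. We find a kink in $I=(-c,c)$.

Let $r_0=\ell$ and $r_{j+1}=(r_j-1)/\rho$. Since $\gamma-r_j=\rho^{-j}(\gamma-\ell)$, this sequence decreases to $-\infty$. Its first term $r_j\le c$ lies in $(-c,c]$ and is a kink by (9). If $r_j<c$, we are done.

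Suppose $r_j=c$. Then $r_{j-1}=1+\rho c<3/2<\ell$. So $j\ge2$ and $\ell\ge r_{j-2}=1+\rho+\rho^2c>2$. Starting from $c$, rule (9) gives in turn the kinks
$$\frac{c+1}\rho,\qquad c+\frac{2\eta}{\rho^2},\qquad -c+\frac{2\eta}{\rho^3}.$$
Because $\eta<1/9$, all three lie in $(-2,2)$ and the last lies in $I$.

**Step 4: Kinks are dense.** Two moves in (9) with opposite signs send $r$ to $r''=\theta(r\pm\eta)$. The intermediate point is $\rho r''\pm1$. If $r''\in I$, this point has absolute value less than $1+\rho c<\ell$. Hence, if $r$ is a kink and $r''\in I$, then $r''$ is a kink.

Use the coordinate $x=(r+c)/(2\eta\theta)$. Since $c(\theta-1)=\eta\theta$, the interval $I$ becomes $I_\theta=(0,1/(\theta-1))$. The double moves become $x\mapsto\theta x-d$ with $d\in\{0,1\}$.

Start from the kink found in Step 3, and apply $x\mapsto\theta x-1$ as long as $x>1$. The iterates stay positive and move away from the repelling fixed point $1/(\theta-1)$. We thus reach a kink $x\in(0,1]$.

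Let $J\subset I_\theta$ be an open interval. By Theorem A.5, for large $n$ the interval $\theta^nx-J$ contains a number $y=\sum_kd_k\theta^k$ with $d_k\in\{0,1\}$. Since $y<\theta^n$, only indices $k<n$ occur. Define
$$x_0=x,\qquad x_{i+1}=\theta x_i-d_{n-1-i}\quad(0\le i<n).$$
Then $x_n=\theta^nx-y\in J$. The inverse maps $z\mapsto(z+d)/\theta$ send $I_\theta$ into itself, so all $x_i$ lie in $I_\theta$. Hence $x_n$ is a kink, and kinks are dense in $I$.

Now suppose kinks are dense in $(-u,u)$, where $c\le u<\ell$. We have $(1-u)/\rho\le c\le u$. So by (9) and symmetry, kinks are dense in $(-u',u')$, where $u'=\min\{\ell,(u+1)/\rho\}$. After finitely many repetitions, kinks are dense in $(-\ell,\ell)$. Thus $F$ is strictly convex there, and $\lambda$ has support $[-\ell,\ell]$.

**Step 5: Uniqueness.** Let $m$ be optimal. By Appendix C and Step 2, $m=m_{\ell,\sigma}$ for the fixed $\ell$ and some $\sigma$. Proposition 1 gives $\Omega_\ell(\sigma)\le\omega(\ell)$, and $\Delta_\sigma\le\omega(\ell)$ on $[-\ell,\ell]$.

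Now use (4). Since $\kappa<1$, $\lambda$ has full support and $\Delta_\sigma$ is continuous, we get
$$\mathbb ER(S)=0,\qquad\Omega_\ell(\sigma)=\omega(\ell),\qquad\Delta_\sigma=\omega(\ell)\ \text{ on }[-\ell,\ell].$$

On $[\ell,\infty)$ the function $R$ is convex and nonnegative, with $R(\ell)=0$. It is strictly convex just to the right of $\ell$, because $\rho\ell-1\in(-\ell,\ell)$. So $R>0$ on $(\ell,\infty)$, and by symmetry on $(-\infty,-\ell)$. Hence $|S|\le\ell$ almost surely.

Equation (2) now gives $\mathbb E|\operatorname{clip}_\ell(S')-r|=\mathbb E|S-r|$ for all $|r|\le\ell$. Taking right derivatives in $r$ shows that these two variables have the same law. Thus $\sigma=\sigma_\ell$ and $m=m_\ell$.

**Step 6: Form of the measure.** The function $q$ equals $0$ on $[-1-\ell,-\rho\ell]$ and $1$ on $(\rho\ell,1+\ell]$. Each of these intervals has length $(\gamma+\ell)/\gamma$, so each gives an atom of mass $\frac12e^{-\varepsilon/2}$.

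By Lemma A.2, $q$ is strictly increasing on $(-\rho\ell,\rho\ell)$. So the remaining part $m_{\mathrm c}$ is nonzero and nonatomic. Its support is compact and has no isolated points. By Step 1 it has dimension less than one, so it contains no interval. It is therefore a Cantor set.

Finally, let $\mathcal M$ be an $\varepsilon$-LDP sampler of cost $U^*$. By (F1) its range lies in some $Q_m$. Then $U(m)\le U^*$, so $m=m^*$. Every member of $Q_{m^*}$ has the same null sets as $m^*$. $\square$

## E Proof of Theorem 4

**Step 1: The cost for small budgets.** By (6), the hypothesis says that
$$\frac3{4+\rho^2}\le\frac{1+\ell_0}{\gamma+\ell_0}.$$
Lemma A.4 then gives $\Phi\le\Phi(\ell_0)$ on $[1,1/\rho]$. So the concave function $1-\omega(\ell)-\Phi(\ell_0)(\gamma+\ell)$ has a local maximum at $\ell_0$, with value zero. This maximum is global, and $U^*=V(\ell_0)$.

The polynomial $(4+\rho^2)(2-\rho-\rho^3)=8-4\rho+2\rho^2-5\rho^3-\rho^5$ decreases on $[0,1]$. It exceeds $6$ at $\rho=0.473>1-e^{-0.64}$.

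**Step 2: Five outputs.** Put $b=1-\rho\ell_0>0$, so that $1+\rho b=\ell_0$. Let $\sigma$ be the symmetric law on $\{\pm b,\pm\ell_0\}$ with $\mathbb P(|S|=\ell_0)=(1+\rho)/(2+\rho)$. The values of $q$ are the five stated points, and
$$\mathbb E|S|=\frac{1+\ell_0}{2+\rho}=1-\omega(\ell_0).$$

A symmetric variable $Z$ satisfies $\mathbb E|Z-r|=\mathbb E\max\{|Z|,|r|\}$. Also $|S'|=1\pm\rho|S|\ge b$. Therefore
$$\Delta_\sigma(b)=1-\mathbb E|S|=\omega(\ell_0),\qquad\Delta_\sigma(\ell_0)=\tfrac12\bigl(1+\rho\,\mathbb E|S|-\ell_0\bigr)=\omega(\ell_0).$$
The function $\Delta_\sigma$ is even, and it is convex between consecutive atoms of $\sigma$. So $\Delta_\sigma\le\omega(\ell_0)$ on $[-\ell_0,\ell_0]$. Proposition 1(3) gives $U(m_{\ell_0,\sigma})=V(\ell_0)$.

**Step 3: Large budgets.** Let $G$ be an even function with $G'(t)=2e^{t^2}\int_0^te^{-u^2}du$. It satisfies $\frac12G''-tG'=1$. Put $f(s)=G(\sqrt\eta\,s)$ and $\ell=z\sqrt\gamma$ with $0\le z\le2$. All error terms below are uniform in $z$.

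For $|s|\le\ell$, Taylor's formula gives $Pf(s)-f(s)=\eta+O(\eta^{3/2})$. For $S\sim\sigma_\ell$, the clipped amount is at most $1$, so stationarity gives
$$\mathbb E(Pf-f)(S)=\mathbb E\bigl[f(S')-f(\operatorname{clip}_\ell S')\bigr]=\sqrt\eta\;\omega(\ell)\bigl(G'(z)+O(\sqrt\eta)\bigr).$$
Consequently,
$$\sqrt\gamma\,\omega(\ell)\bigl(G'(z)+O(\sqrt\eta)\bigr)=1+O(\sqrt\eta),\qquad 2\sqrt\gamma\,V(\ell)=\frac{\sqrt\eta+z+\rho\sqrt\gamma\,\omega(\ell)}{1+z\sqrt\eta}.$$

Fix $z_0\in(0,1)$ with $G'(z_0)\le\frac12$. On $[z_0,2]$, the quantity $2\sqrt\gamma\,V(\ell)$ converges uniformly to $z+1/G'(z)$. For $z\le z_0$ it is at least $2-o(1)$ by the last display. For $z\ge2$ it is at least $2\sqrt\gamma\,H_{2\sqrt\gamma}(0)=2-o(1)$.

The function $z+1/G'(z)$ is at least $2$ outside $[z_0,2]$ and at most $\frac32$ at $z=1$. Hence
$$2\sqrt\gamma\,U^*\to\min_{z>0}\bigl(z+1/G'(z)\bigr)=2c_*.\qquad\square$$

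## F Proof of Proposition 5

One iteration acts on a test function on the grid by linear interpolation, composition with $\operatorname{clip}_\ell$, and $P$. This multiplies its Lipschitz constant by at most $\rho$. By Kantorovich duality,
$$W_1(\sigma^{(n+1)},\sigma^{(n)})\le2\ell\rho^n.$$
Unbiased rounding moves a point by at most $\ell/k$ on average. So for $S\sim\sigma^{(n)}$, the laws of $\operatorname{clip}_\ell(S')$ and $S$ are within $\delta$ in $W_1$.

By (3),
$$\omega(\ell)=\Omega_\ell(\sigma^{(n)})+\mathbb EF(\operatorname{clip}_\ell S')-\mathbb EF(S).$$
Since $F$ is $1$-Lipschitz, this gives the first bound. Equation (2) then gives $\Delta_{\sigma^{(n)}}\le\omega(\ell)+2\delta$ on $[-\ell,\ell]$. The slope of $H_\ell$ is less than $\frac12$, so Proposition 1(3) gives the second bound. $\square$
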